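# On the Outer Product of Canonical Gradients for Non-Overlapping Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outer product of canonical gradients (OPCG) estimates the central subspace from the slopes of local multinomial logistic fits. When the classes do not overlap, the canonical parameter is infinite and has no gradient. We determine what the slopes estimate instead, assuming a Gaussian kernel, a positive, bounded and continuous predictor density, and classes that are not linearly separable. At almost every point, the slope contrasting the point's class with its strongest rival points to the nearest class boundary. This needs no smoothness of the boundary and no lower bound on the bandwidth $h$. It yields a normalized estimator that is consistent and exhaustive whenever $h\to0$. Near a smooth, curved boundary between two classes, and if $nh^{p+1}/\log n\to\infty$, the length of the slope is $h^{-2}$ times an explicit function of distance and curvature, to first order. For a binary response we also find the limit of the OPCG matrix, trimmed to a compact window within the reach of the boundary. If the central subspace has dimension two, the boundary is $C^3$ with simple inflection points, and $nh^{p+2}/\log n\to\infty$, then $h^5$ times this matrix converges to a finite sum over the inflection points.

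## 1. Introduction

The Outer Product of Canonical Gradients (OPCG) of Quach and Li (2021) adapts the outer product of gradients of Xia et al. (2002) to categorical and ordinal responses. It fits a multinomial logistic model around each observation and extracts principal components from the fitted slopes. Its theory requires a finite, differentiable canonical parameter. In its numerical examples, however, such as separated clusters and handwritten digits, the label is close to being a function of the predictor. The purpose of this paper is to find out what OPCG estimates when the label is exactly such a function.

Let $Y\in\{1,\dots,m_0\}$ be a response and $X\in\mathbb R^p$ a predictor. The central subspace $\mathscr S_{Y|X}$ is the smallest subspace $\mathrm{span}(\beta)$ such that $Y$ and $X$ are independent given $\beta^\top X$. Write $d$ for its dimension and $\Pi$ for the orthogonal projection onto it.

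If the classes do not overlap, then $E(Y\mid X=x)$ is locally constant almost everywhere, and the log odds are infinite. One might expect a local fit inside a class to be meaningless. With a Gaussian kernel it is not: the fit is determined by the nearest point of another class, however small the weight of that point. Under Assumptions 1–3 below, we prove three kinds of results.

1. **Direction.** At almost every $x$, one local fit recovers the direction and the distance to the nearest class boundary, for any number of classes and any bandwidths $h\to0$. Normalizing the slopes gives a consistent estimator of $\mathscr S_{Y|X}$, however rough the boundaries are.

2. **Length.** Suppose that $x$ is regular in the sense of Section 3 and that its nearest boundary point lies on a curved $C^2$ interface between two classes, at distance $r$ and with principal curvatures $\kappa_j$. If $nh^{p+1}/\log n\to\infty$, the slope has length asymptotic to $\pi r/(Th^2)$, where $T\in(0,\pi)$ solves
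$$1-T\cot T-\log\frac{T}{\sin T}=\frac12\sum_j\Big\{\log(1+r\kappa_j)-\frac{r\kappa_j}{1+r\kappa_j}\Big\}.$$

3. **The OPCG matrix.** For two classes and a compact window of uniformly regular points, we obtain the limit of the OPCG matrix under the smoothness and bandwidth conditions of Section 5. Flatter parts of the boundary receive more weight. When $d=2$, simple inflection points dominate everything else, and the limit can have rank one.

The closest precursor is the infinitely imbalanced logistic regression of Owen (2007), since the other classes are exponentially rare in a kernel window inside a class. A formal application of Owen's limit suggests the length $r/h^2$. The true length is larger by the factor $\pi/T$, because the majority class ends where the minority class begins.

Local likelihood theory (Fan et al., 1995) and the smoothed gradient estimator of Yuan et al. (2023) assume a differentiable regression function, and the latter also uses the predictor density. Recent results on logistic regression with large coefficients (Chardon et al., 2024; Chen and Mazumdar, 2026) concern a global, correctly specified model, whose boundary is flat. Garreau and von Luxburg (2020) analyze local surrogates fitted by least squares. Vlassopoulos et al. (2020) search for the nearest boundary point and then fit a logistic model around it. Our first result shows that Gaussian weights carry out this search implicitly. We know of no earlier limit theory for local logistic slopes in this setting.

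We borrow two ideas. Outer products of boundary normals, or of vectors to neighbors in another class, were used for feature extraction by Lee and Landgrebe (1993) and Fukunaga and Mantock (1983). The concentration of Gaussian weights on a nearest point is classical (Varadhan, 1967).

Section 2 sets up the model and the estimators. Sections 3, 4 and 5 treat the direction, the length and the matrix in turn, and Section 6 discusses limitations. The proofs follow in the Supplementary Material.

## 2. Local Likelihood without Class Overlap

### 2.1 Model and assumptions

**Assumption 1.** $X$ has a density $f$ on $\mathbb R^p$ that is positive, bounded and continuous.

**Assumption 2.** Every class has positive probability. The supports $F_j$ of $X\mid Y=j$ have pairwise intersections of Lebesgue measure zero.

**Assumption 3.** If affine functions $\eta_1,\dots,\eta_{m_0}$ satisfy $\eta_Y(X)=\max_j\eta_j(X)$ almost surely, then they are all equal.

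Assumption 3 excludes linear separation, under which the maximum likelihood estimate does not exist (Albert and Anderson, 1984).

Put $G_c=\bigcup_{j\ne c}F_j$ and $U_c=\mathbb R^p\setminus G_c$. The open sets $U_c$ are disjoint and cover almost all of $\mathbb R^p$, and $Y=c$ almost surely when $X\in U_c$. For $x\in U_c$, let $r(x)$ be the distance from $x$ to $G_c$. For almost every $x$ it is attained at a single point $\xi(x)$, and we write
$$\nu(x)=\{\xi(x)-x\}/r(x).$$

### 2.2 OPCG and its normalized version

Let $P_n$ be the empirical distribution of an i.i.d. sample from the law $P$ of $(X,Y)$. Let $h=h_n\to0$ be nonrandom, and put $w_x(z)=\exp\{-|z-x|^2/(2h^2)\}$. With $\eta_j(z)=a_j+B_j^\top(z-x)$ and $\eta_{m_0}=0$, the local fit minimizes
$$\int w_x(z)\Big\{\log\sum_j e^{\eta_j(z)}-\eta_y(z)\Big\}\,dP_n(z,y).\tag{1}$$
Almost surely, for all large $n$, the minimizer exists and is unique for all $x$ and $h$ (Section S.1). OPCG uses the $d$ leading eigenvectors of $n^{-1}\sum_i\hat B(X_i)\hat B(X_i)^\top$, where $\hat B(x)$ is the matrix of fitted slopes.

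For $x\in U_c$, let $M_j=\int w_x1\{y=j\}\,dP_n$. The *rival class* $k$ maximizes $M_j$ over $j\neq c$, with ties going to the smallest label. Define
$$\hat b(x)=\hat B_k-\hat B_c,\qquad \hat\nu(x)=\frac{\hat b(x)}{|\hat b(x)|},\qquad \hat r(x)=\frac{\hat a_c-\hat a_k}{|\hat b(x)|}.$$
We set $\hat\nu=0$ when it is undefined. At $x=X_i$ the class $c=Y_i$ is observed. For two classes, $\hat b=\pm\hat B$.

The adjacent-categories link of Quach and Li (2021) has canonical parameters $\eta_{j+1}-\eta_j$. It is a linear reparameterization of (1), so it gives the same $\hat b$, $\hat\nu$ and $\hat r$ for ordinal responses.

The *normalized OPCG estimator* $\hat\beta_0$ consists of the $d$ leading eigenvectors of
$$\hat\Lambda_0=n^{-1}\sum_{i=1}^n\hat\nu(X_i)\hat\nu(X_i)^\top .$$

## 3. Consistency and Convergence Rate of the Direction

We first identify the population quantity that replaces the expected outer product of canonical gradients.

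**Proposition 3.1.** *Under Assumptions 1 and 2, the central subspace exists and is the column space of $\Lambda_0=E\{\nu(X)\nu(X)^\top\}$.*

Call $x\in U_c$ *regular* with constant $\gamma\in(0,1]$ if it has a nearest point $\xi\in G_c$ such that
$$|z-x|^2-r(x)^2\ge\gamma|z-\xi|^2\qquad\text{for all } z\in G_c.\tag{2}$$
For $\gamma<1$, this says that the open ball with center $\xi-r\nu/(1-\gamma)$ and radius $r/(1-\gamma)$ misses $G_c$. Thus $x$ is regular when $\xi$ remains a nearest point after $x$ is moved slightly farther away along the same ray.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold and $h\to0$.*

*(a) Almost surely, at every $x\in\bigcup_cU_c$ with a unique nearest point,*
$$\hat\nu(x)\to\nu(x),\qquad \hat r(x)\to r(x),\qquad \liminf h^2|\hat b(x)|\ge r(x)/2 .$$

*(b) Suppose that $x\in U_c$ is regular and that $G_c$ contains a closed ball with $\xi(x)$ on its boundary. Put $\delta_n=(\log n/n)^{1/(p+1)}+h\sqrt{\log(1/h)}$. Then, almost surely,*
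$$|\hat\nu(x)-\nu(x)|=O(\delta_n),\qquad |\hat r(x)-r(x)|=O(\delta_n^2).$$

The bound in (b) has no term that grows as $h$ decreases. It remains valid when a ball of radius $h$ typically contains no observation.

**Theorem 3.2.** *Under Assumptions 1–3, for every sequence $h\to0$, we have $E\|\hat\Lambda_0-\Lambda_0\|\to0$. Hence $\|\hat\beta_0\hat\beta_0^\top-\Pi\|\to0$ in probability.*

## 4. Length of the Local Slope

Suppose that, near $\xi=\xi(x)$,
$$G_c=\{\xi+v+s\nu:\ v\perp\nu,\ s\ge\varphi(v)\},\tag{3}$$
where $\varphi$ is $C^2$ and $\varphi(0)=0$. Then $\nabla\varphi(0)=0$. Let $H=\nabla^2\varphi(0)$ have eigenvalues $\kappa_1,\dots,\kappa_{p-1}$. These are the principal curvatures, and they are nonnegative when $G_c$ is convex. Condition (2) implies $1+r\kappa_j\ge\gamma$. Define
$$D(r,H)=\frac12\sum_{j=1}^{p-1}\Big\{\log(1+r\kappa_j)-\frac{r\kappa_j}{1+r\kappa_j}\Big\},$$
which is the Kullback–Leibler divergence of $N\{0,(I+rH)^{-1}\}$ from $N(0,I)$. Also define
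$$\Phi(T)=1-T\cot T-\log\frac T{\sin T}=\sum_{j\ge1}\Big(2-\frac1j\Big)\zeta(2j)\Big(\frac T\pi\Big)^{2j},$$
where $\zeta$ is the Riemann zeta function. The series shows that $\Phi$ increases from $0$ to $\infty$ on $(0,\pi)$. For $H\ne0$, put
$$\lambda(r,H)=\frac{\pi r}{\Phi^{-1}\{D(r,H)\}}\quad(r>0),\qquad \lambda(0,H)=\sqrt{\frac23}\,\frac{\pi}{\|H\|_{\mathrm F}}.\tag{4}$$
This function is continuous at $r=0$, because $\Phi(T)\sim T^2/6$ and $D\sim r^2\|H\|_{\mathrm F}^2/4$.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold, $h\to0$ and $nh^{p+1}/\log n\to\infty$. Let $x\in U_c$ be regular, let (3) hold with $H\neq0$, and let $\xi(x)$ belong to only one $F_k$ with $k\neq c$. Then, almost surely,*
$$h^2\,\nu^\top\hat b(x)\to\lambda(r,H),\qquad h\,(I-\nu\nu^\top)\hat b(x)\to0 .$$

The limit does not depend on $f$ or on the remaining classes. It always exceeds $r$, and it diverges as $H\to0$.

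The value at $r=0$ has a simple reading. Within a kernel window, the boundary departs from its tangent plane by about $h^2Z^\top HZ/2$, where $Z$ is standard normal. The fit treats this departure as logistic noise and matches the variances: $\pi^2/(3\lambda^2)=\|H\|_{\mathrm F}^2/2$.

## 5. Limit of the Outer Product of Canonical Gradients

OPCG weights each direction by its squared length, so Theorem 4.1 suggests that it favors flat parts of the boundary. To make this precise we consider two classes and trim the sum.

**Assumption 4.** We have $m_0=2$, and $\Gamma=F_1\cap F_2$ is a $C^2$ hypersurface whose two sides are locally $F_1$ and $F_2$. The function $\omega\ge0$ is continuous, is not identically zero, and has compact support $W$. All points of $W\setminus\Gamma$ are regular with a common constant $\gamma$.

The last condition holds if $\Gamma$ has positive reach and every point of $W$ is at distance less than the reach from $\Gamma$ (Federer, 1959). For $x\in\Gamma$ we set $\xi(x)=x$ and $r(x)=0$, and let $\nu(x)$ be either unit normal. Let $\hat\beta_\omega$ consist of the $d$ leading eigenvectors of
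$$\hat\Lambda_\omega=n^{-1}\sum_{i=1}^n\omega(X_i)\hat B(X_i)\hat B(X_i)^\top .$$

**Theorem 5.1.** *Suppose that Assumptions 1–4 hold, $h\to0$, $nh^{p+1}/\log n\to\infty$, and $H\ne0$ at every point of $\xi(W)$. Write $\lambda(x)$ for the value of (4) at $x$. Then, almost surely,*
$$h^4\hat\Lambda_\omega\to E\{\omega(X)\lambda(X)^2\nu(X)\nu(X)^\top\}.$$
*If the vectors $\nu(x)$ with $\omega(x)>0$ span $\mathscr S_{Y|X}$, then $\|\hat\beta_\omega\hat\beta_\omega^\top-\Pi\|=o(h)$ almost surely.*

For comparison, the bound of Quach and Li (2021) for overlapping classes is at best of order $(\log n/n)^{1/(p+4)}$. Here $h$ may be any sequence tending to zero more slowly than $(\log n/n)^{1/(p+1)}$.

Now let $d=2$. Then $\Gamma=\mathcal C+\mathscr S_{Y|X}^\perp$ for a curve $\mathcal C$ in the central subspace. Let $\kappa(l)$ be its signed curvature at arc length $l$. At an inflection point $\lambda^2$ is not integrable, and the order of the matrix changes.

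**Theorem 5.2.** *Suppose that Assumptions 1–4 hold with $d=2$, that $\mathcal C$ is $C^3$, that $h\to0$, and that $nh^{p+2}/\log n\to\infty$. Suppose that the zeros $l_1,\dots,l_J$ of $\kappa$ on $\Pi\xi(W)$ satisfy $\kappa'(l_j)\ne0$. Let $\nu_j$ be a unit normal at $\mathcal C(l_j)$. Let $\Omega_j$ be the $(p-1)$-dimensional integral of $\omega f$ over $\{x\in W:\Pi\xi(x)=\mathcal C(l_j)\}$. Then, almost surely,*
$$h^5\hat\Lambda_\omega\to\frac{2\pi^3}{\sqrt3}\sum_{j=1}^J\frac{\Omega_j}{\kappa'(l_j)^2}\,\nu_j\nu_j^\top,\qquad \|\hat\beta_\omega\hat\beta_\omega^\top-\Pi\|=o(h).$$

For example, let $X\sim N(0,I_p)$, let the class be determined by the sign of $X^2-\tanh X^1$, where superscripts denote coordinates, and let $\omega(0)>0$. The only inflection point is the origin, so the limit has rank one. The two leading eigenvectors still recover the central subspace, but the second eigenvalue is a vanishing fraction of the first. A rule that retains a fixed proportion of the trace, less than one, eventually selects $d=1$. In contrast, $\hat\Lambda_0$ has a limit of rank two.

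## 6. Conclusion

Under our assumptions, the local slopes of OPCG remain informative when the canonical gradient does not exist. Their directions are boundary normals, and their lengths measure how flat the boundary is. Normalizing the slopes removes the dependence on curvature and gives consistency with no smoothness condition and no lower bound on the bandwidth.

The results have limitations. Section 5 concerns two classes and a trimmed matrix. We have not settled the consistency of untrimmed, unnormalized OPCG, or its behavior when the boundary has flat pieces. We have not treated predictors with bounded support, and we do not claim that the rates for the subspace are minimax.

The slopes are also sensitive to label errors. Add one wrongly labeled observation at $z_0\in U_c$, and suppose that $h^2\log n\to0$. Lemma S.1, with $G=G_c\cup\{z_0\}$ and $\rho=1/(n+1)$, shows that $\hat\nu(x)$ points to $z_0$ in the limit at every $x\ne z_0$ in $U_c$ that is closer to $z_0$ than to $G_c$.

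## Supplementary Material

Throughout, $\sigma(t)=1/(1+e^{-t})$ and $L(t)=\log(1+e^{-t})$. The constant $C$ may change from line to line.

### S.1 Existence and the score equations

By Assumption 3, $E[e^{-|X|^2}\{\max_j\eta_j(X)-\eta_Y(X)\}]$ is positive on the unit sphere of coefficients. The integrand is uniformly Lipschitz in the coefficients. So, almost surely, the empirical version is positive on the sphere for all large $n$.

The loss in (1) is at least $\max_j\eta_j-\eta_y$, and all weights are positive. Hence (1) is coercive for all $x$ and $h$. It is strictly convex once the $X_i$ affinely span $\mathbb R^p$.

Let $q_j=e^{\eta_j}/\sum_ie^{\eta_i}$ be the fitted probabilities, and let $\mu$ be the measure used in (1). For every class $j$ and every affine function $g$,
$$\int w_x\,q_j\,g\,d\mu=\int w_x1\{y=j\}\,g\,d\mu .\tag{5}$$

### S.2 Proofs for Section 3

**Proof of Proposition 3.1.** The function $r_c(x)=\mathrm{dist}(x,G_c)$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability in $U_c$, the nearest point is unique and $\nabla r_c=-\nu$. At such a point in $G_c$, we have $\nabla r_c=0$. Therefore
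$$v^\top\Lambda_0v=\sum_cE\{v^\top\nabla r_c(X)\}^2 .$$
Since $f>0$, this vanishes exactly when every $r_c$, or equivalently every $G_c$, is invariant under translations along $v$. Let $N$ be the null space of $\Lambda_0$. Each $U_c$ is invariant under $N$, so $Y$ is almost surely a function of the projection of $X$ onto $N^\perp$.

Conversely, let $V$ be any dimension reduction subspace. Then $1_{U_j}(x)=P(Y=j\mid X=x)$ agrees almost everywhere with a function that is invariant under $V^\perp$. The set $F_j$ is the support of Lebesgue measure restricted to $U_j$, so it is invariant under $V^\perp$. Hence $V^\perp\subseteq N$. ∎

The next lemma is deterministic.

**Lemma S.1.** *Let the fit be computed from a probability measure $\mu$. Let $G$ be a closed set with $\mu\{y\ne c,\ z\notin G\}=0$. Let $x\notin G$ have a nearest point $\xi=x+r\nu$ in $G$, with $|\nu|=1$. Suppose that $\varepsilon>0$, $\rho\in(0,1]$ and $\delta,K\ge0$ satisfy:*

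1. *$\mu\{y\ne c,\ |z-x|\le r+\varepsilon\}\ge\rho$;*
2. *$\mu\{|z-x|\le t,\ g^\top(z-x)\ge t-\varepsilon\}\ge\rho$ for all unit vectors $g$ and all $t\in[r/2,r]$;*
3. *$h^2\log(2m_0/\rho)\le\varepsilon$;*
4. *$|z-\xi|^2\le\delta+K(|z-x|^2-r^2)$ for all $z\in G$.*

*Put $\Delta=\delta+(1+K)\varepsilon$. There are constants $C$ and $\Delta_0$, depending only on $r$, such that $\Delta\le\Delta_0$ implies*
$$h^2|\hat b|\ge r/2,\qquad|\hat\nu-\nu|\le C\sqrt\Delta,\qquad|\hat r-r|\le C\Delta .$$

*Proof.* Take $x=0$, and write $h^2(\eta_k-\eta_c)(z)=-A+b^\top z$. Let $g=b/|b|$, or any unit vector if $b=0$. By conditions 1 and 3 and the choice of $k$,
$$-2h^2\log M_k\le r^2+C\varepsilon .$$
By (5), the functions $w_x1\{y=k\}/M_k$ and $w_xq_k/M_k$ are probability densities with respect to $\mu$, and they give $z$ the same mean $m$. Denote their expectations by $E'$ and $E''$. We use the fact that $\int\phi\log\phi\,d\mu\ge0$ for every probability density $\phi$.

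For the first density this gives $E'|z|^2\le r^2+C\varepsilon$. Condition 4 then gives $E'|z-\xi|^2\le C\Delta$. Since $|m|^2=E'|z|^2-E'|z-m|^2\ge r^2-E'|z-\xi|^2$, we obtain
$$|m-\xi|^2\le C\Delta,\qquad r^2-C\Delta\le|m|^2\le r^2+C\varepsilon.\tag{6}$$
For the second density, we also use $h^2\log q_k(z)\le-A+b^\top z$ and $E''|z|^2\ge|m|^2$. This gives
$$-A+b^\top m\ \ge\ |m|^2/2+h^2\log M_k\ \ge\ -C\Delta.\tag{7}$$

Next, $\sigma(\eta_k-\eta_c)\le1-q_c$, and (5) gives $\int w_x(1-q_c)\,d\mu\le e^{-r^2/(2h^2)}$. Restricting the integral to the cap in condition 2 and using condition 3 yields
$$\sigma\Big\{\frac{-A+|b|(t-\varepsilon)}{h^2}\Big\}\le\frac12\exp\Big\{\frac{\varepsilon-(r^2-t^2)/2}{h^2}\Big\}.$$
If $r^2-t^2\ge2\varepsilon$, the right side is at most $1/2$. Since $\sigma(u)\ge e^u/2$ for $u\le0$, it follows that
$$-A+|b|(t-\varepsilon)\le\varepsilon-(r^2-t^2)/2 .$$
Taking $t=r/2$ and $t=(r^2-2\varepsilon)^{1/2}$ gives
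$$A\ge|b|(r/2-\varepsilon)+3r^2/8-\varepsilon,\qquad A\ge|b|(r-C\varepsilon).\tag{8}$$

By (6) and (7), $A\le|b|(r+C\varepsilon)+C\Delta$. Together with the first inequality in (8), this gives $|b|\ge r/2$ for small $\Delta$. The second inequality in (8), with (7) and (6), now gives
$$r-C\varepsilon\le A/|b|\le g^\top m+C\Delta\le r+C\Delta .$$
This bounds $\hat r=A/|b|$. It also gives $|m-rg|^2=|m|^2-2rg^\top m+r^2\le C\Delta$. Comparison with (6) yields $|g-\nu|\le C\sqrt\Delta$. ∎

**Proof of Theorem 3.1.** (a) We work on the almost sure event that $P_n(Q\times\{j\})\to P(Q\times\{j\})$ for every class $j$ and every open ball $Q$ with rational center and radius. Take $G=G_c$ and fix $\delta>0$.

On the closed set $\{z\in G_c:|z-\xi|^2\ge\delta\}$, the ratio $(|z-x|^2-r^2)/|z-\xi|^2$ is continuous and positive, and it tends to one at infinity. So condition 4 holds for some $K$. Fix $\varepsilon\le\delta/(1+K)$.

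Since $\xi\in F_j$ for some $j\neq c$, condition 1 holds for large $n$ with a fixed $\rho>0$. Each cap in condition 2 contains a ball of radius $\varepsilon/2$, and hence a member of a fixed finite family of rational balls. So condition 2 also holds for large $n$ with a fixed $\rho>0$. Condition 3 then holds eventually because $h\to0$. Apply the lemma and let $\delta\to0$.

(b) Condition 4 holds with $\delta=0$ and $K=1/\gamma$. The ball contained in $G_c$ meets $\{|z-x|\le r+\varepsilon\}$ in a lens of volume at least $\varepsilon^{(p+1)/2}/C$. The caps have volume of at least the same order.

These sets belong to a Vapnik–Chervonenkis class, whose shatter coefficient $S(n)$ is polynomial in $n$. The relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Section 5.1) states that
$$\Pr\Big\{\sup_Q\frac{P(Q)-P_n(Q)}{\sqrt{P(Q)}}>t\Big\}\le4S(2n)e^{-nt^2/4}.$$
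Hence, almost surely for large $n$, we have $P_n(Q)\ge P(Q)/2$ for all sets in the class with $P(Q)\ge C\log n/n$. Conditions 1–3 therefore hold with $\rho=\varepsilon^{(p+1)/2}/C$ and $\varepsilon=C_1\delta_n^2$, when $C_1$ is large enough. The lemma completes the proof. ∎

**Proof of Theorem 3.2.** Theorem 3.1(a) holds simultaneously for all points with a unique nearest point, so $\hat\nu(X_1)\to\nu(X_1)$ almost surely. By exchangeability and bounded convergence,
$$E\Big\|\hat\Lambda_0-n^{-1}\sum_i\nu(X_i)\nu(X_i)^\top\Big\|\le2E|\hat\nu(X_1)-\nu(X_1)|\to0 .$$
The law of large numbers gives the first claim. By Proposition 3.1, $\Lambda_0$ has rank $d$ and the correct column space, which gives the second. ∎

### S.3 Proofs for Section 4

We first solve a limiting problem. For $\chi\ge0$ and a polynomial $\psi$ on $\mathbb R^{p-1}$, define on the half-space $\{\lambda>\chi\}$
$$R(\alpha,\tau,\lambda)=\iint e^{-\chi s-|u|^2/2}\,L\big[\operatorname{sign}\{s-\psi(u)\}(\alpha+\tau^\top u+\lambda s)\big]\,ds\,du .$$
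Let $Z\sim N(0,I_{p-1})$.

**Lemma S.2.** *In each of the following cases, $R$ has a unique minimizer in $\{\lambda>\chi\}$.*

*(a) $\chi>0$ and $\psi(u)=u^\top Hu/2$, with $H\ne0$ and $I+\chi H$ positive definite. The minimizer has $\tau=0$ and $\lambda=\lambda(\chi,H)$.*

*(b) $\chi=0$ and $\psi$ is not affine. Let $\psi_1$ be the $L^2(Z)$ projection of $\psi$ onto the affine functions. The minimizer has $\alpha+\tau^\top u=-\lambda\psi_1(u)$ and*
$$\frac{\pi^2}{3\lambda^2}=E\{\psi(Z)-\psi_1(Z)\}^2 .$$

*Proof.* In both cases $R$ is finite, strictly convex and differentiable on the half-space. It suffices to solve the stationarity equations
$$E\int e^{-\chi s}\big[\sigma(\alpha+\tau^\top Z+\lambda s)-1\{s>\psi(Z)\}\big](1,Z^\top,s)\,ds=0 .$$

(a) With $\tau=0$, the equation for $Z$ holds by symmetry. The other two equations say that the following functions of $t$ agree at $t=\chi$, together with their derivatives:
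$$\int e^{-ts}\sigma(\alpha+\lambda s)\,ds=\frac{\pi e^{t\alpha/\lambda}}{\lambda\sin(\pi t/\lambda)},\qquad E\int_{\psi(Z)}^\infty e^{-ts}\,ds=\frac{\det(I+tH)^{-1/2}}{t}.$$
The logarithm of their ratio is $t\alpha/\lambda+\Psi(t)$, where
$$\Psi(t)=\log\frac{\pi t/\lambda}{\sin(\pi t/\lambda)}+\frac12\sum_j\log(1+t\kappa_j).$$
Some $\alpha$ gives this a double zero at $\chi$ exactly when $\chi\Psi'(\chi)=\Psi(\chi)$. That equation reads $\Phi(\pi\chi/\lambda)=D(\chi,H)$. Since $D(\chi,H)>0$, it has exactly one solution $\lambda>\chi$.

(b) Put $e(u)=-(\alpha+\tau^\top u)/\lambda$. As a function of $s$, $\sigma[\lambda\{s-e(u)\}]$ is a distribution function with mean $e(u)$ and variance $\pi^2/(3\lambda^2)$. The integrals of the bracket against $1$ and against $s$ are therefore
$$\psi-e\qquad\text{and}\qquad\tfrac12\{\psi^2-e^2-\pi^2/(3\lambda^2)\}.$$
The first two equations give $e=\psi_1$. The last gives $\pi^2/(3\lambda^2)=E\psi^2-E\psi_1^2=E(\psi-\psi_1)^2$. ∎

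For $\psi(u)=u^\top Hu/2$, case (b) gives $\tau=0$ and the value $\lambda(0,H)$ in (4).

We now rescale the sample problem. Let $W_0$ be a bounded Borel set of regular points with a common constant $\gamma$. For $x\in W_0\cap U_c$, choose a matrix $E_x$ whose columns form an orthonormal basis of $\nu(x)^\perp$, and a thickness $t_n(x)\in[h^3,Ch^2]$. Both are nonrandom and measurable in $x$. Introduce coordinates $(u,s)$ by
$$z=\xi(x)+hE_xu+t_n(x)\,s\,\nu(x).$$
Suppose that, in a ball about $\xi(x)$ whose radius $r_0$ does not depend on $x$,
$$G_c=\{s\ge\psi_{n,x}(u)\},\qquad|\psi_{n,x}(u)|\le C(1+|u|^3).$$
Put $\chi_{n,x}=r(x)t_n(x)/h^2$. Let $\tilde y=1$ if $y\ne c$, and $\tilde y=-1$ otherwise. Define
$$R_{n,x}(\alpha,\tau,\lambda)=\frac{\int\phi\,dP_n}{f(\xi)h^{p-1}t_n(x)},\qquad \phi=\frac{w_x(z)}{w_x(\xi)}L\{\tilde y(\alpha+\tau^\top u+\lambda s)\}.$$
An affine function with coefficients $(\alpha,\tau,\lambda)$ has slope
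$$\lambda\nu/t_n+E_x\tau/h\tag{9}$$
in the original coordinates.

**Lemma S.3.** *Suppose that $nh^{p-1}\inf_xt_n(x)/\log n\to\infty$, and fix $x_0\in W_0$. With probability one, the following holds along every subsequence. Let $x_n\in W_0\cap\{x_0,X_1,\dots,X_n\}$ satisfy $\chi_{n,x_n}\to\chi$ and $\psi_{n,x_n}\to\psi$ pointwise, where $(\chi,\psi)$ is as in Lemma S.2. If $\nabla R_{n,x_n}(\vartheta_n)\to0$, then $\vartheta_n$ converges to the minimizer of $R$.*

*Proof.* Fix rational coefficients $(\alpha,\tau,\lambda)$ and a positive integer $N$. Consider the points $x$ with $\chi_{n,x}\le\lambda-1/N$. With $\varrho=|z-\xi|/h\ge|u|$, we have
$$w_x(z)/w_x(\xi)=\exp(-\varrho^2/2-\chi_{n,x}s).$$
This is at most $e^{-\gamma\varrho^2/2}$ if $s\ge0$. By (2), the same bound holds if $\tilde y=1$. We bound $\phi$ in three cases.

- If $\tilde y=1$ and $s\ge0$, then $L(t)\le e^{-t}$ gives $\phi\le\exp(-\gamma|u|^2/2-\alpha-\tau^\top u-s/N)$.
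- If $\tilde y=-1$ and $s<0$, the same inequality gives $\phi\le\exp(-|u|^2/2+\alpha+\tau^\top u-|s|/N)$.
- Otherwise, we claim that $|s|\le C(1+\varrho^3)$. Inside the ball of radius $r_0$, this holds because $s$ lies between $0$ and $\psi_{n,x}(u)$. Outside it, $|s|\le\varrho/h^2\le\varrho^3/r_0^2$. Then $L(t)\le1+|t|$ gives $\phi\le C(1+\varrho^3)e^{-\gamma\varrho^2/2}$.

In all cases, uniformly in $x$ and $n$,
$$\phi\le C\exp\{-(|u|^2+|s|^{1/2})/C\}.\tag{10}$$

Let $\bar R_{n,x}$ be $R_{n,x}$ with $P$ in place of $P_n$. The change of variables has Jacobian $h^{p-1}t_n$. By (10), Assumption 1 and dominated convergence, $\bar R_{n,x_n}\to R$ at the chosen coefficients, for any sequence as in the statement whose terms satisfy the restriction on $\chi_{n,x}$.

By (10) again, $\phi\le C$ and $\int\phi^2\,dP\le Ch^{p-1}t_n$. For $0<e<1$, Bernstein's inequality gives
$$\Pr(|R_{n,x}-\bar R_{n,x}|>e)\le2\exp(-e^2nh^{p-1}t_n/C).$$
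At $x=X_i$ we apply this conditionally on $X_i$. The $i$th observation changes $R_{n,x}$ by only $O\{1/(nh^{p-1}t_n)\}$. A union bound over the $n+1$ points and the Borel–Cantelli lemma show that the largest deviation tends to zero almost surely. We intersect these events over all rational coefficients and all $N$.

On the resulting event, $R_{n,x_n}\to R$ on a dense subset of $\{\lambda>\chi\}$. Finite convex functions that converge on a dense subset of an open convex set converge uniformly on its compact subsets (Rockafellar, 1970, Theorem 10.8). The convex function $R_{n,x_n}(\vartheta)-\vartheta^\top\nabla R_{n,x_n}(\vartheta_n)$ is minimized at $\vartheta_n$, and it also converges locally uniformly to $R$.

We finish with the usual convexity argument (Pollard, 1991). On any small sphere about the minimizer of $R$, this function eventually exceeds its value at the center. So $\vartheta_n$ eventually lies inside the sphere. ∎

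**Proof of Theorem 4.1.** Take $W_0=\{x\}$ and $t_n=h^2$. Then $\chi=r$ and $\psi_{n,x}(u)=\varphi(hE_xu)/h^2\to u^\top Hu/2$, so case (a) of Lemma S.2 applies. Let $\vartheta_n$ be the coefficients of $\eta_k-\eta_c$. By (9) and Lemma S.3, it remains to check that $k$ is eventually the rival class and that $\nabla R_{n,x}(\vartheta_n)\to0$. For two classes both facts are immediate.

In general, the classes $j\ne c,k$ have supports at distance at least some $r_1>r$ from $x$. Hence $M_j\le e^{-r_1^2/(2h^2)}$. A small ball about $\xi$ has positive probability with label $k$, so eventually $M_k$ exceeds this bound, and $k$ is the rival.

By (5), the unnormalized gradient is
$$\int w_x\{\sigma(\eta_k-\eta_c)-(1-q_c)\}(1,u^\top,s)\,dP_n .$$
The factor in braces has absolute value at most $\sum_{j\ne c,k}q_j$. Splitting the integral at $|z-x|=r_1$ and using (5), we get
$$\int w_xq_j(1+|z-x|)\,dP_n\le Ce^{-r_1^2/(2h^2)}.$$
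Therefore $|\nabla R_{n,x}(\vartheta_n)|\le Ch^{-p-3}e^{-(r_1^2-r^2)/(2h^2)}\to0$. ∎

### S.4 Proofs for Section 5

Adding two instances of (2) gives $|\xi(x)-\xi(x')|\le|x-x'|/\gamma$ on $W$. Thus $\xi(W)$ is compact. The graph representations (3) and their Taylor expansions hold uniformly on it.

By the proof of Proposition 3.1, $\Gamma$ is invariant under $\mathscr S_{Y|X}^\perp$. We take the last $p-d$ columns of $E_x$ to be a fixed basis of this space. Then $\psi_{n,x}$ does not depend on the corresponding coordinates, and Lemma S.2 shows that these coordinates of the limiting $\tau$ vanish.

Write $\hat b_i=\hat b(X_i)$. Statements about $\hat b_i$ are almost sure and uniform over $X_i\in W$. To prove such a statement, it suffices to verify it along a further subsequence of every sequence $x_n=X_{i_n}\in W$. We may therefore assume that the class of $x_n$ is constant and that $x_n$ and $E_{x_n}$ converge.

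We also use a bound on eigenvectors. Let $\mathbf B$ have columns $\{\omega(X_i)/n\}^{1/2}\hat b_i$, so that $\hat\Lambda_\omega=\mathbf B\mathbf B^\top$. Let $s_d$ be its $d$th singular value. The singular value decomposition gives
$$\|\hat\beta_\omega\hat\beta_\omega^\top-\Pi\|=\|(I-\Pi)\hat\beta_\omega\|\le\|(I-\Pi)\mathbf B\|/s_d.\tag{11}$$

**Proof of Theorem 5.1.** Take $t_n=h^2$. Along a subsequence with $x_n\to x$, the limit is a nonzero quadratic $\psi$ with $\chi=r(x)$. Case (a) of Lemma S.2 applies if $r(x)>0$, and case (b) applies if $r(x)=0$. Since $\lambda(\cdot)$ is continuous on $W$, Lemma S.3 and (9) give
$$\hat b_i=h^{-2}\{\lambda(X_i)+o(1)\}\nu(X_i)+o(h^{-1}),\qquad(I-\Pi)\hat b_i=o(h^{-1}).$$
The strong law of large numbers gives the limit of $h^4\hat\Lambda_\omega$. Under the spanning condition this limit has rank $d$, so $s_d\ge h^{-2}/C$. The bound (11) is then $o(h)$. ∎

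**Proof of Theorem 5.2.** Write $\kappa$ and $\kappa'$ for the values at $\Pi\xi(x)$, and take
$$t_n(x)=h^2(\kappa^2+h^2)^{1/2}.$$
For a graph over its tangent line, the second and third derivatives at the point of tangency are $\kappa$ and $\kappa'$, up to sign. Hence
$$\psi_{n,x}(u)=\frac{\pm\kappa u_1^2/2\pm h\kappa'u_1^3/6+o(h)}{(\kappa^2+h^2)^{1/2}}$$
for fixed $u$, uniformly in $x$. The bound $|\psi_{n,x}(u)|\le C(1+|u|^3)$ also holds.

*Step 1: the slopes.* If $\kappa$ has a nonzero limit along the subsequence, then $\psi=\pm u_1^2/2$ and $\chi=r|\kappa|$. Lemma S.2 applies, by (2).

If $\kappa\to0$, then $\chi=0$. Along a further subsequence, $\psi=c_2u_1^2/2+c_3u_1^3/6$. Here $(c_2,c_3)\ne0$, because the zeros of $\kappa$ are simple. In this case
$$\psi-\psi_1=c_2(u_1^2-1)/2+c_3(u_1^3-3u_1)/6,$$
which has variance $c_2^2/2+c_3^2/6$. So the minimizer has $\lambda^2=2\pi^2/(3c_2^2+c_3^2)$.

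Lemma S.3 and (9) now give, uniformly,
$$C^{-1}\le t_n(X_i)|\hat b_i|\le C,\qquad\hat\nu(X_i)-\nu(X_i)\to0,\qquad(I-\Pi)\hat b_i=o(h^{-1}).\tag{12}$$
They also give $|\hat b(x_n)|^2/V_h(x_n)\to1$ along every sequence with $\kappa\to0$, where
$$V_h(x)=\frac{2\pi^2}{h^4(3\kappa^2+h^2\kappa'^2)} .$$
Thus, for each $e>0$, there is a $\delta>0$ such that eventually $|\hat b_i|^2/V_h(X_i)\in(1-e,1+e)$ whenever $|\kappa|\le\delta$. Where $|\kappa|>\delta$, both quantities are $O(h^{-4})$. It therefore suffices to show that
$$n^{-1}\sum_i\omega(X_i)\,h^5V_h(X_i)\,\nu(X_i)\nu(X_i)^\top\tag{13}$$
converges to the stated limit.

*Step 2: the sum.* On $W$, use the coordinates $x=\mathcal C(l)+a\,\mathbf n(l)+v$, where $\xi(x)=\mathcal C(l)+v$, $v\in\mathscr S_{Y|X}^\perp$, and $\mathbf n$ is the unit normal of $\mathcal C$. These coordinates are continuous and injective. Their Jacobian is $1-a\kappa(l)\ge\gamma$, so they define a diffeomorphism on $\{\omega>0\}$.

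In these coordinates, $\omega f\{1-a\kappa(l)\}$ extends by zero to a continuous function with compact support. Its integral over $(a,v)$ is a continuous function $\Omega(l)$, and $\Omega(l_j)=\Omega_j$. The expectation of (13) is
$$\int\frac{2\pi^2h}{3\kappa(l)^2+h^2\kappa'(l)^2}\,\Omega(l)\,\mathbf n(l)\mathbf n(l)^\top dl .$$
Outside fixed small neighborhoods of the $l_j$, the integrand is $O(h)$. Near $l_j$, substitute $l=l_j+ht$. The new integrand is bounded by $C/(1+t^2)$, so this part of the integral converges to
$$\frac{2\pi^2\Omega_j}{\kappa'(l_j)^2}\,\nu_j\nu_j^\top\int_{-\infty}^\infty\frac{dt}{3t^2+1}=\frac{2\pi^3}{\sqrt3}\,\frac{\Omega_j}{\kappa'(l_j)^2}\,\nu_j\nu_j^\top .$$
The summands in (13) have norm at most $C/h$, and their norms have bounded means. Since $nh/\log n\to\infty$, Bernstein's inequality and the Borel–Cantelli lemma give almost sure convergence.

*Step 3: the subspace.* By (12),
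$$h^4\hat\Lambda_\omega\succeq C^{-1}n^{-1}\sum_i\omega(X_i)\hat\nu(X_i)\hat\nu(X_i)^\top\to C^{-1}E\{\omega(X)\nu(X)\nu(X)^\top\}.$$
The limit has rank two, because $\kappa$ has only finitely many zeros on $\Pi\xi(W)$. Hence $s_2\ge h^{-2}/C$. Together with (11) and (12), this gives the rate $o(h)$. ∎
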